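# Path-dependent invariances of Gaussian random fields, with consequences for Gaussian process regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the paths of a centred Gaussian field can have invariances that its covariance kernel lacks, the invariance being allowed to change from one path to another. For an action of a Lie group of dimension $n$, we show that this is a finite-dimensional phenomenon. Under the smallest closed subgroup that almost surely contains all symmetries of the path, the kernel is argumentwise invariant modulo a space of dimension at most $(2n)^{5n}$. No polynomial bound in $n$ is possible. We then list all Gaussian fields that are additive in a random orthonormal frame. They are additive in a deterministic frame up to a polynomial of degree at most four, and this degree is attained. Paths are only assumed continuous. Consequences are drawn for regression with structural priors of unknown orientation.

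## 1. Introduction

Gaussian random fields serve as prior models for unknown functions in spatial statistics, computer experiments and machine learning [1, 2]. In the centred case, anything known in advance about the function must be expressed through a covariance kernel $k$. It is therefore useful to know which structural properties a kernel is able to impose on paths.

Kernels giving paths invariant under a finite group were characterized in [3], and additive kernels were studied in [4]. Ginsbourger, Roustant and Durrande [5] brought both cases under one principle: for large classes of linear operators $T$, the paths are $T$-invariant exactly when every function $k(\cdot,y)$ is. The principle has since been extended to linear distributional PDEs [6], and its equivariant form underlies recent models of vector fields [7].

In these works the operator is chosen before the path is drawn. Prior knowledge often comes with the quantifiers in the other order: the function has *some* mirror plane, or is additive in *some* orthonormal frame. Such functions do not form a vector space, so the principle of [5] does not apply. Our question is which Gaussian fields have invariances of this kind. We answer it for the two leading examples of [5], group invariance and additivity.

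We first consider a Lie group acting on the index set. We prove that the kernel is argumentwise invariant under the whole group generated by the random symmetries, up to a space whose dimension is bounded in terms of the dimension of the group alone. The closest earlier results concern generic stabilisers of finite-dimensional representations [8, 9, 10, 11]. For simple groups, a non-central generic stabiliser forces the non-trivial part of the representation to have dimension at most of order $n$. Those results treat a space that is stable under the group. The support of a Gaussian field need be neither stable nor finite-dimensional, and we show that bounds of that order then fail.

We next classify the Gaussian fields that are additive in a random orthonormal frame. Individual functions and tensors of this type are studied in [12, 13, 14]. Our result amounts to a description of all the *vector spaces* of such continuous functions. Besides quadratic polynomials, it features a planar family of quartics and a family of cubics in every dimension. The Hessians of the cubics are the Gaudin-type commuting matrices of [15]; see also [16] for pencils of Frobenius algebras. To our knowledge, neither the dimension bound nor this classification has appeared before.

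Section 2 treats group actions and Section 3 treats additivity. Section 4 applies the results to Gaussian process regression, and Section 5 lists what remains open.

## 2. Invariance under random elements of a Lie group

### 2.1. Motivations

Let $D$ be a locally compact separable metric space, and give $C(D)$ the topology of locally uniform convergence. Throughout, $Z=(Z_x)_{x\in D}$ is a centred Gaussian field with continuous paths, defined on a complete probability space. Its kernel is $k$, its law is $\mu$, and its reproducing kernel Hilbert space is $\mathcal H$. The support of $\mu$ is
$$E=\overline{\operatorname{span}}\{k(\cdot,y):y\in D\}\subset C(D),$$
and $\mathcal H$ is dense in $E$ [17]. We use Gaussianity through two facts.

**(G1)** *Let $B\subset E$ be a countable union of closed sets, and let $h\in\mathcal H$. For $\mu$-almost every $f\in B$ there are non-zero $t_j\to0$ with $f+t_jh\in B$.*

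Indeed, for $h\neq0$ the Loève isometry gives $Z=Z'+\xi h$, where $\xi$ is a non-degenerate Gaussian variable independent of $Z'$. A subset of $\mathbb R$ has only countably many isolated points, so Fubini's theorem applies.

**(G2)** *A polynomial in finitely many continuous linear forms that vanishes on a set of positive measure vanishes on all of $E$.*

Indeed, linearly independent continuous linear forms on $E$ have a joint density under $\mu$.

Let $G$ be a second countable Lie group of dimension $n\ge1$, with Lie algebra $\mathfrak g$, acting continuously on $D$. It acts on functions by the composition operators $(gf)(x)=f(g^{-1}.x)$. Set
$$G_f=\{g\in G: gf=f\},\qquad G_k=\{g\in G: k(g.x,\cdot)=k(x,\cdot)\ \text{for all }x\in D\}.$$
By [5, Prop. 3], a given $g$ belongs to $G_Z$ almost surely if and only if $g\in G_k$. Since $G_k$ fixes $E$ pointwise, $G_k\subset G_Z$ almost surely. The inclusion can be strict.

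**Example 1.** Let $G=O(d)$ act on $\mathbb R^d$, $d\ge2$. Let $Z_x=\beta_{|x|}+x^tAx$, where $\beta$ is a Brownian motion and $A$ is an independent non-degenerate centred Gaussian symmetric matrix. Then $G_k=\{\pm I\}$. Yet every path is symmetric about $d$ hyperplanes, orthogonal to eigenvectors of $A$.

**Example 2.** Let $G$ be the isometry group of $\mathbb R$ and $Z_x=\xi_1e^x+\xi_2e^{-x}$, where $(\xi_1,\xi_2)$ is a centred Gaussian pair with unit variances and correlation $\rho\in(-1,1)$. Then $G_k$ is trivial. Up to a null event, the path has a mirror symmetry exactly when $\xi_1\xi_2>0$. This has probability $\frac12+\frac1\pi\arcsin\rho$, so there is no general zero–one law.

In both examples the symmetry is positioned by a component lying in a finite-dimensional representation of the group. We shall see that no other mechanism exists.

### 2.2. Argumentwise invariance modulo a finite-dimensional space

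**Proposition 1.**

(i) *There is a smallest closed subgroup $\Gamma\subset G$ such that $G_Z\subset\Gamma$ almost surely.*

(ii) *The space*
$$W=\operatorname{span}\{g\,k(\cdot,y)-k(\cdot,y):\ g\in\Gamma,\ y\in D\}\tag{1}$$
*is $\Gamma$-stable and satisfies*
$$\dim W\le(2n)^{5n}.$$
*Moreover $gf-f\in W$ for all $g\in\Gamma$ and $f\in E$.*

(iii) *Replacing $\Gamma$ in (1) by its identity component $\Gamma^0$ does not change $W$.*

No compactness is assumed, and the bound depends neither on $D$, nor on the action, nor on $k$. The proof occupies the next two subsections.

### 2.3. A detour through local families of symmetries

We first arrange to differentiate the action. For $x\in D$ and $\varphi\in C_c^\infty(G)$, put
$$f_{x,\varphi}(g)=\int_G f(gu.x)\,\varphi(u)\,du,$$
where $du$ is a left Haar measure. The map $f\mapsto(f_{x,\varphi})_{x,\varphi}$ is a continuous linear injection of $C(D)$ into a product $\mathcal F$ of copies of $C^\infty(G)$. It intertwines the action on $C(D)$ with left translation, and we regard $C(D)$ as a subspace of $\mathcal F$.

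The action on $\mathcal F$ is smooth, meaning that all iterated directional derivatives exist and are jointly continuous. Hence $\mathfrak g$ acts on $\mathcal F$ by the continuous operators $XF=\frac{d}{dt}\big|_{t=0}e^{tX}F$, and $gXg^{-1}=\operatorname{Ad}_gX$.

We use the implicit function theorem in the following form [18]. Consider a smooth equation with a finite-dimensional unknown and a parameter in a locally convex space. Near a solution at which the derivative in the unknown is invertible, the equation has a unique solution, and it is smooth in the parameter.

**Lemma 1.** *There is a countable family of smooth maps $\sigma:U_\sigma\to G$, with $U_\sigma$ open in $E$, such that for every $f\in E$ the set*
$$\{\sigma(f):\ f\in U_\sigma,\ \sigma(f)f=f\}$$
*is dense in $G_f$.*

*Proof.* For $0\le s\le n$, let $\Sigma_s$ be the set of $(g,f)\in G\times E$ with $gf=f$ and $\dim G_f=s$. Fix $(g_0,f_0)\in\Sigma_s$. The Lie algebra of $G_{f_0}$ is $\{X:Xf_0=0\}$, so $\mathfrak gf_0$ has dimension $n-s$. Choose a continuous linear map $\ell:\mathcal F\to\mathbb R^{n-s}$ that is injective on $\mathfrak gf_0$. Then $g\mapsto\ell(gf_0-f_0)$ is a submersion at $g_0$. Complete it to a chart by a smooth map $\psi$ with values in $\mathbb R^s$.

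There are open neighbourhoods $O$, $U$, $V$ of $g_0$, $f_0$, $\psi(g_0)$ such that, for $(f,b)\in U\times V$, the system
$$\ell(gf-f)=0,\qquad \psi(g)=b$$
has exactly one solution $g=\sigma_b(f)$ in $O$, smooth in $(f,b)$. Replacing $O$ by $O\cap\psi^{-1}(V)$, we may assume $\psi(O)\subset V$.

Let $(g,f)\in\Sigma_s\cap(O\times U)$. By uniqueness, $\psi$ is injective on the $s$-dimensional manifold $G_f\cap O$. By invariance of domain, $\psi(G_f\cap O)$ is open in $\mathbb R^s$. For $b$ in this set, $\sigma_b(f)\in G_f$. Thus $g$ is a limit of elements $\sigma_b(f)\in G_f$ with $b\in\mathbb Q^s$.

It remains to cover each $\Sigma_s$ by countably many sets $O\times U$, and to collect the maps $\sigma_b$ with $b\in V\cap\mathbb Q^s$. ∎

Let $A_\sigma=\{f\in U_\sigma:\sigma(f)f=f\}$. Let $B_\sigma$ consist of the $f\in A_\sigma$ all of whose neighbourhoods meet $A_\sigma$ in positive measure. Then $B_\sigma$ is closed in $U_\sigma$, the set $A_\sigma\setminus B_\sigma$ is null, and every non-empty relatively open subset of $B_\sigma$ has positive measure. Put
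$$\mathcal S=\bigcup_\sigma\sigma(B_\sigma),$$
and let $\Gamma$ be the closed subgroup generated by $\mathcal S$.

By Lemma 1, $G_Z\subset\Gamma$ almost surely. Suppose another closed subgroup $\Gamma'$ has this property. Then $\{f\in B_\sigma:\sigma(f)\notin\Gamma'\}$ is relatively open and null, hence empty. So $\Gamma\subset\Gamma'$, which proves Proposition 1(i).

We now measure how a symmetry moves when the path is perturbed. For $f\in U_\sigma$ and $h\in E$, define elements of $\mathfrak g$ by
$$X_\sigma(f,h)=\frac{d}{dt}\Big|_{t=0}\sigma(f+th)\,\sigma(f)^{-1},\qquad Y_\sigma(f,h)=\frac{d}{dt}\Big|_{t=0}X_\sigma(f+th,h).$$
The first is linear in $h$. Let $\mathfrak p$ be the span of all the $X_\sigma(f,h)$ with $f\in B_\sigma$ and $h\in E$.

**Lemma 2.** *Let $f\in B_\sigma$ and $h\in E$. Write $g=\sigma(f)$, $X_h=X_\sigma(f,h)$ and $Y_h=Y_\sigma(f,h)$. Then $X_h\in\operatorname{Lie}(\Gamma)$, $Y_h\in\mathfrak p$, and*
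$$gh-h=-X_hf,\tag{2}$$
$$X_h^2f=2X_hh+Y_hf.\tag{3}$$
*On $E$, the operators $g-1$ and $X_h$ have ranks at most $n$ and $2n$ respectively.*

*Proof.* The two memberships and the two identities are closed conditions on $(f,h)\in B_\sigma\times E$. By (G1) and density, we may assume that $f+t_jh\in B_\sigma$ for some non-zero $t_j\to0$.

Put $g(t)=\sigma(f+th)$ and $X(t)=X_\sigma(f+th,h)$. Since $g(t_j)g^{-1}$ lies in the closed subgroup $\Gamma$, we get $X_h\in\operatorname{Lie}(\Gamma)$. Since $X(0)$ and all the $X(t_j)$ lie in $\mathfrak p$, so does $Y_h=X'(0)$.

The smooth curve $u(t)=g(t)(f+th)-(f+th)$ in $\mathcal F$ vanishes at every $t_j$, so $u'(0)=u''(0)=0$. We have
$$u'(t)=X(t)g(t)(f+th)+g(t)h-h,\qquad u''(0)=Y_hf+X_h^2f+2X_h\,gh.$$
The first formula at $t=0$ gives (2). Substituting (2) into the second gives (3).

By (2), $(g-1)E\subset\mathfrak pf$, which has dimension at most $n$. Next, the $h'\in E$ with $X_{h'}=0$ form a subspace of codimension at most $n$. For such $h'$, subtracting (3) for $h$ from (3) for $h+h'$ gives $X_hh'\in\mathfrak pf$. So $X_h$ has rank at most $2n$ on $E$. ∎

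**Remark 1.** The rank bound for $g-1$ is the kind of conclusion given by Bulinskaya's lemma [19]. Expanding to second order along $f+th$ follows the treatment of matrix spaces of bounded rank by Flanders and Atkinson [20, 21]. Rank bounds for individual symmetries do not control arbitrarily long products, which is what Proposition 1 requires. For that we use a quantitative form of Bernstein's observation that the characteristic variety of a module does not depend on its generators [22].

### 2.4. Proof of the dimension bound

We need Macaulay's theorem [23]: if forms of degree $\delta$ in $p$ variables have no common complex zero except the origin, then the ideal they generate contains every form of degree at least $p(\delta-1)+1$.

*Proof of Proposition 1(ii) and (iii).* The space $W$ is $\Gamma$-stable because $\gamma(g-1)=(\gamma g-1)-(\gamma-1)$. If $\mathfrak pE=0$, then (2) shows that $\Gamma$ fixes $E$, so $W=0$ and we are done. Assume $\mathfrak pE\ne0$.

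*Step 1: a Lie algebra normalised by $\Gamma$.* Start with a basis $X_1,\dots,X_p$ of $\mathfrak p$ made of elements $X_\sigma(f,h)$ with $f\in B_\sigma$. Whenever possible, select $g\in\mathcal S$ and a member $X_i$ of the list such that $\operatorname{Ad}_gX_i$ lies outside the span of the list, and append it.

The process ends with a basis $X_1,\dots,X_r$, $r\le n$, of a subspace $\mathfrak a\subset\operatorname{Lie}(\Gamma)$. This subspace is stable under $\operatorname{Ad}(\mathcal S)$, hence under $\operatorname{Ad}(\Gamma)$. So it is an ideal of $\operatorname{Lie}(\Gamma)$, and in particular a Lie algebra. Each $X_i$ has the form $\gamma X\gamma^{-1}$, where $X\in\{X_1,\dots,X_p\}$ and $\gamma$ is a product of at most $n-1$ selected elements.

A function killed by $X_1,\dots,X_p$ and fixed by the $r-p$ selected elements is killed by $\mathfrak a$. By Lemma 2, the closed subspace $E_0=\{h\in E:\mathfrak ah=0\}$ therefore has codimension $m$ in $E$, with
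$$1\le m\le 2np+n(r-p)\le2n^2.$$

*Step 2: a filtration.* Define subspaces of $\mathcal F$ by $M_{-1}=0$, $M_0=E$ and $M_{j+1}=M_j+\mathfrak aM_j$ for $j\ge0$. Put
$$M=\bigcup_jM_j,\qquad \operatorname{gr}M=\bigoplus_{j\ge0}M_j/M_{j-1}.$$
Since $[\mathfrak a,\mathfrak a]\subset\mathfrak a$, the elements of $\mathfrak a$ induce commuting operators of degree one on $\operatorname{gr}M$. So $\operatorname{gr}M$ is a module over the symmetric algebra $\operatorname{Sym}(\mathfrak a)$, generated by $E$. A polynomial that kills $E$ in this module kills the whole module.

Let $g=\sigma(f)\in\mathcal S$. By (2), $gh=h-X_hf$ and $g^{-1}h=h+(\operatorname{Ad}_{g^{-1}}X_h)f$ for $h\in E$. As $g$ normalises $\mathfrak a$, induction gives
$$g^{\pm1}M_j\subset M_{j+1}\qquad(g\in\mathcal S,\ j\ge0).\tag{4}$$

*Step 3: $\mathfrak p$ acts nilpotently on $\operatorname{gr}M$.* View $\operatorname{Sym}(\mathfrak p)$ as an algebra of polynomial functions on the space of real-linear maps $\zeta:\mathfrak p\to\mathbb C$. Let $\zeta\ne0$. For some $\sigma$ and $h$, the set
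$$\{f\in B_\sigma:\ \zeta(X_\sigma(f,h))\ne0\}$$
is non-empty. It is relatively open, so it has positive measure. By (G2), its image in $E/E_0$ lies in no linear hyperplane. It therefore contains functions $f_1,\dots,f_m$ whose classes form a basis of $E/E_0$.

The right-hand side of (3) lies in $M_1$, so $X_\sigma(f_i,h)^2$ kills $f_i$ in $\operatorname{gr}M$. Hence the form
$$\prod_{i=1}^mX_\sigma(f_i,h)^2$$
kills $E_0$ and every $f_i$, and thus all of $\operatorname{gr}M$. It has degree $2m$ and does not vanish at $\zeta$.

The forms of degree $2m$ in $\operatorname{Sym}(\mathfrak p)$ that kill $\operatorname{gr}M$ thus have no common zero except the origin. Put $N=4n^3\ge p(2m-1)+1$. By Macaulay's theorem, every form of degree $N$ in $\operatorname{Sym}(\mathfrak p)$ kills $\operatorname{gr}M$. In particular,
$$X^NM_j\subset M_{j+N-1}\qquad(X\in\mathfrak p,\ j\ge0).\tag{5}$$

*Step 4: so does $\mathfrak a$.* Write $X_i=\gamma X\gamma^{-1}$ as in Step 1, and put $q=2n-1$. By (4) and (5),
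$$X_i^{Nq}E\subset\gamma X^{Nq}M_{n-1}\subset\gamma M_{n-1+(N-1)q}\subset M_{Nq-1}.$$
So $X_i^{Nq}$ kills $\operatorname{gr}M$ for every $i\le r$. Modulo $E_0$, the module $\operatorname{gr}M$ is therefore spanned by the monomials in $X_1,\dots,X_r$ with all exponents below $Nq$, applied to $m$ vectors. Thus $\dim M/E_0\le m(Nq)^n$. Since $\mathfrak aE_0=0$,
$$\dim\mathfrak aM\le n\,m\,(Nq)^n\le2n^3(8n^4)^n\le(2n)^{5n}.$$

*Step 5: identification of $W$.* Consider the $\gamma\in G$ such that $\gamma(\mathfrak aM)=\mathfrak aM$ and $(\gamma-1)E\subset\mathfrak aM$. They form a subgroup, which is closed because $\mathfrak aM$ is finite-dimensional. By (2) and (4) it contains $\mathcal S$, so it contains $\Gamma$. Hence $W\subset\mathfrak aM$. In particular $W$ is closed, and density gives $(\gamma-1)E\subset W$ for all $\gamma\in\Gamma$. This proves (ii).

Let $W^0\subset W$ be defined by (1) with $\Gamma^0$ in place of $\Gamma$. It is finite-dimensional and $\Gamma^0$-stable, and it contains $(e^{tX}-1)E$ for all $X\in\mathfrak a$. Differentiating gives $\mathfrak aE\subset W^0$ and $\mathfrak aW^0\subset W^0$. So $W\subset\mathfrak aM\subset W^0$, which proves (iii). ∎

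### 2.5. Consequences. Focus on compact groups

Part (iii) gives a test, stated on the kernel alone, that rules out every random symmetry, including discrete ones.

**Corollary 1.** *Suppose that for each $X\in\mathfrak g$ the space*
$$\operatorname{span}\{e^{tX}k(\cdot,y)-k(\cdot,y):\ t\in\mathbb R,\ y\in D\}$$
*is either zero or of dimension greater than $(2n)^{5n}$. Then $G_Z=G_k$ almost surely.*

*Proof.* For $X\in\operatorname{Lie}(\Gamma)$ this space lies in $W$, so it is zero. Hence $\Gamma^0\subset G_k$. By (iii), $W=0$, that is, $\Gamma\subset G_k$. ∎

For compact groups, the picture of Example 1 is general and the behaviour of Example 2 cannot occur.

**Corollary 2.** *Let $G$ be compact.*

(i) *$Z=Z^{\mathrm{inv}}+Z^{\mathrm{fin}}$, where both terms are centred Gaussian fields, the first has an argumentwise $\Gamma$-invariant kernel, and the second has its paths in $W$ almost surely.*

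(ii) *There is a closed subgroup $L$ such that $G_Z$ is almost surely conjugate to $L$. For every $f\in E$, the group $G_f$ contains a conjugate of $L$.*

*Proof.* Let $\Pi f=\int_\Gamma\gamma f\,d\gamma$, with normalised Haar measure. By Proposition 1(ii), $1-\Pi$ maps $E$ into $W$. This gives (i) with $Z^{\mathrm{inv}}=\Pi Z$.

The functions $f$ and $(1-\Pi)f$ have the same stabiliser in $\Gamma$. So $G_Z$ is almost surely the stabiliser of $Z^{\mathrm{fin}}$ in $\Gamma$. A finite-dimensional real representation of a compact Lie group has finitely many conjugacy classes of stabilisers. For each such class $[L]$, the vectors whose stabiliser contains a conjugate of $L$ form a real algebraic set [24, Thm. 1.3 and Prop. 2.16].

Choose a class $[L]$ that occurs with positive probability. By (G2), the corresponding algebraic set contains $(1-\Pi)E$. If $[L']$ also occurs with positive probability, then each of the compact Lie groups $L$, $L'$ contains a conjugate of the other, so they are conjugate. ∎

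**Example 3 (No polynomial bound).** Let $G=O(d)$ act diagonally on $D=(\mathbb R^d)^s$, with $d\ge2$ and $s=\lfloor d/2\rfloor$. Let $\omega$ be a non-zero alternating $(s+1)$-linear form on $\mathbb R^d$, let $\xi$ be a standard Gaussian vector, and put
$$Z_{(x_1,\dots,x_s)}=\omega(\xi,x_1,\dots,x_s).$$
The reflection about $\xi^\perp$ changes each $x_i$ by a multiple of $\xi$, so it fixes the path. Thus $\Gamma$ contains almost every reflection, and $\Gamma=O(d)$. The space $W$ is a non-zero subrepresentation of the irreducible $O(d)$-module of alternating $s$-linear forms. Hence
$$\dim W=\binom d{\lfloor d/2\rfloor}\ge\frac{2^d}{d+1},\qquad\text{while }n=\frac{d(d-1)}2.$$

**Remark 2.** An explicit list of the finite-dimensional components should not be expected. Let $A$ be any centred Gaussian matrix with columns $A_1,\dots,A_s\in\mathbb R^d$. The field $\sum_jA_j\cdot x_j$ has a non-trivial symmetry in $O(d)$ exactly when $\operatorname{rank}A<d$. So such a list would include all linear spaces of singular matrices. For additivity, by contrast, a complete list exists.

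## 3. Kernels of Gaussian fields that are additive in a random frame

### 3.1. Elementary spaces and the classification

In this section $D=\mathbb R^d$.

**Definition 1.** A continuous function $f$ is *orthogonally additive* if $f(x)=\sum_{i=1}^df_i(u_i\cdot x)$ for some orthonormal basis $(u_i)$ and some univariate functions $f_i$.

Every quadratic polynomial has this property, by the spectral theorem. There are less obvious Gaussian examples.

**Example 4.** On $\mathbb R^2$, the kernel $k(x,y)=|x|^2|y|^2\big(2(x\cdot y)^2-|x|^2|y|^2\big)$ is that of
$$Z_x=|x|^2\big(\xi_1(x_1^2-x_2^2)+2\xi_2x_1x_2\big),$$
with $\xi$ standard Gaussian. Diagonalising the second factor gives
$$Z_x=|\xi|\big((u_1\cdot x)^4-(u_2\cdot x)^4\big),$$
where the orthonormal frame $(u_1,u_2)$ is uniformly oriented.

**Definition 2.** On $\mathbb R^m$, let $\mathcal Q=\operatorname{span}(1,x_1,\dots,x_m,|x|^2)$. A space of functions on an $m$-dimensional Euclidean space is *elementary* if, for some choice of origin and orthonormal coordinates, it is one of the following.

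- **(A)** For $m=1$: the space $C(\mathbb R)$.
- **(B)** For $m\ge2$: the polynomials of degree at most two.
- **(C)** For $m\ge2$: the space $\mathcal Q+\operatorname{span}(P,R)$, where
$$P=\frac16\sum_ic_ix_i^3,\qquad R=-\frac16\sum_{i<j}\frac{(c_ix_i-c_jx_j)^3}{c_i^2c_j^2(\varepsilon_i-\varepsilon_j)},\tag{6}$$
the real numbers $c_i$ are non-zero, and the real numbers $\varepsilon_i$ are distinct.
- **(D)** For $m=2$: the space $\mathcal Q+(|x|^2+\kappa)\operatorname{span}(x_1^2-x_2^2,\ x_1x_2)$, where $\kappa\in\mathbb R$.

**Proposition 2.** *The following conditions are equivalent.*

(i) *$Z$ is orthogonally additive with positive probability.*

(ii) *$Z$ is orthogonally additive almost surely.*

(iii) *Every $f\in E$ is orthogonally additive.*

(iv) *There are a deterministic orthogonal decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_r$, with projections $\pi_j$, and elementary spaces $\mathcal E_j$ on the $V_j$, such that every $k(\cdot,y)$ belongs to*
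$$\mathcal E=\Big\{\sum_{j=1}^rf_j\circ\pi_j:\ f_j\in\mathcal E_j\Big\}.$$

*In that case $Z\in\mathcal E$ almost surely.*

As in the description of additive kernels in [5, Cor. 1], the blocks may be arbitrarily correlated.

**Corollary 3.** *A centred Gaussian field with continuous, orthogonally additive paths is the sum of a field that is additive in a deterministic orthonormal frame and a random polynomial of degree at most four.*

*Proof.* Separate the blocks of type (A) from the others. ∎

Example 4, extended by inactive variables, shows that the degree cannot be lowered for any $d\ge2$.

### 3.2. Operating on the Hessians

As in [13], we detect additive structure by block-diagonalising Hessians. Derivatives are taken in the sense of distributions. We write $H_f$ for the Hessian of $f$, and $H_f(\varphi)$ for the symmetric matrix obtained by testing it against $\varphi\in C_c^\infty$. All the $H_f(\varphi)$ preserve an orthogonal decomposition with projections $\pi_1,\dots,\pi_r$ if and only if
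$$f(x)=\sum_{j=1}^rf(\pi_jx)-(r-1)f(0).\tag{7}$$
This is elementary for smooth $f$, and follows for continuous $f$ by mollification.

For two matrices of distributions $A$ and $B$, let $[A,B]$ denote the bilinear map
$$(\varphi,\psi)\mapsto A(\varphi)B(\psi)-B(\psi)A(\varphi).$$
Symmetric matrices commute exactly when they share an orthonormal eigenbasis. So $f$ is orthogonally additive if and only if $[H_f,H_f]=0$. In a vector space of such functions, polarisation and differentiation give, for all $f$, $h$ and $l$,
$$[H_h,H_h]=0,\qquad[H_f,H_h]+[H_h,H_f]=0,\qquad[\partial_lH_h,H_h]=0.\tag{8}$$

We record these expressions in coordinates. Write $u\wedge v=u\otimes v-v\otimes u$, which vanishes exactly when $u$ and $v$ are linearly dependent. With $H=H_h$, we have $[H,H]_{ij}=\sum_lH_{il}\wedge H_{lj}$, and this is zero for $i=j$.

Suppose that $H_f=\operatorname{diag}(\lambda_i)$, so that $\lambda_i$ depends on $x_i$ only. The second identity in (8) then reads
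$$(\lambda_i-\lambda_j)\wedge H_{ij}=0\qquad(i\ne j).\tag{9}$$
Suppose further that, for a real skew-symmetric matrix $a$,
$$H_{ij}=a_{ij}(\lambda_i-\lambda_j)\qquad(i\neq j).\tag{10}$$
Since $(\lambda_i-\lambda_l)\wedge(\lambda_l-\lambda_j)=(\lambda_i-\lambda_l)\wedge(\lambda_i-\lambda_j)$, we obtain for $i\ne j$
$$[H,H]_{ij}=\rho_{ij}\wedge(\lambda_i-\lambda_j),\qquad\rho_{ij}=a_{ij}(H_{ii}-H_{jj})+\sum_{l\ne i,j}a_{il}a_{lj}(\lambda_i-\lambda_l).\tag{11}$$
For $l\neq i$ we have $\partial_lH_{ii}=\partial_iH_{il}=a_{il}\lambda_i'$. So, for distinct $i,j,l$,
$$\partial_l\rho_{ij}=a_{ij}a_{il}\lambda_i'+a_{ji}a_{jl}\lambda_j'+a_{li}a_{lj}\lambda_l'.\tag{12}$$

In the plane, it is simpler to use the trace-free part of the Hessian,
$$w_f=(\partial_{11}f-\partial_{22}f,\ 2\partial_{12}f)\in\mathcal D'(\mathbb R^2)\otimes\mathbb R^2.$$
Since $[H,H]_{12}=(H_{11}-H_{22})\wedge H_{12}$, a function $f$ is orthogonally additive exactly when the tensor $w_f$ has rank at most one. If $w_f=0$, then all third derivatives of $f$ vanish. It follows that the kernel of $w$, even among distributions, is $\mathcal Q$.

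**Lemma 3.** *Every member of an elementary space is orthogonally additive.*

*Proof.* Types (A) and (B) are clear. Members of $\mathcal Q$ have scalar Hessians and do not affect commutation. In type (D), $w$ sends the two remaining generators to $(12|x|^2+4\kappa,\,0)$ and $(0,\,6|x|^2+2\kappa)$. All their combinations have rank at most one.

In type (C), take $f=P$ and $h=R$. Then $\lambda_i=c_ix_i$, and (10) holds with
$$a_{ij}=\frac1{c_ic_j(\varepsilon_i-\varepsilon_j)}.$$
So (9) holds. The right-hand side of (12) equals
$$\frac1{c_ic_jc_l}\left(\frac1{(\varepsilon_i-\varepsilon_j)(\varepsilon_i-\varepsilon_l)}+\frac1{(\varepsilon_j-\varepsilon_i)(\varepsilon_j-\varepsilon_l)}+\frac1{(\varepsilon_l-\varepsilon_i)(\varepsilon_l-\varepsilon_j)}\right)=0.$$
Thus $\rho_{ij}$ depends only on $x_i$ and $x_j$. It is also a linear combination of differences of the $\lambda$'s, so it is a multiple of $\lambda_i-\lambda_j$. By (11), $[H_R,H_R]=0$. Together with (9) and $[H_P,H_P]=0$, this covers all combinations of $P$ and $R$. ∎

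**Remark 3.** The Hessian of $uP+R$ at $x$ is the matrix of Owusu, Wagh and Yuzbashyan [15, Eq. (21)], with their parameters $\gamma_i=1/c_i$ and $d_i=c_ix_i$. The commutation just checked is therefore known. They classify families with the largest possible number of commuting matrices linear in one parameter. The next lemma starts from a function space of arbitrary dimension, with no maximality assumption and no restriction to polynomials.

### 3.3. Irreducible spaces

**Lemma 4.** *Let $F\subset C(\mathbb R^m)$ be a vector space of orthogonally additive functions. Suppose that the matrices $H_f(\varphi)$, for $f\in F$ and $\varphi\in C_c^\infty$, have no common invariant subspace other than $0$ and $\mathbb R^m$. Then $F$ is contained in an elementary space.*

*Proof.* The case $m=1$ is trivial.

*The case $m=2$.* If $u\otimes v+u'\otimes v'$ has rank at most one, then $u,u'$ or $v,v'$ are dependent. Hence a vector space of tensors of rank at most one has a common left factor or a common right factor. If the $w_f$ had a common factor in $\mathbb R^2$, all the $H_f(\varphi)$ would be combinations of $I$ and one fixed symmetric matrix. This contradicts irreducibility. So $w(F)=q\otimes\mathbb R^2$ for some distribution $q\ne0$.

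The components of any $w_f=(w_1,w_2)$ satisfy $2\partial_{12}w_1=(\partial_{11}-\partial_{22})w_2$. Applying this to $(q,0)$ and $(0,q)$ gives $w_q=0$, so $q\in\mathcal Q$. Up to a scalar factor and a rigid motion, $q$ is therefore $1$, $x_1-x_2$, or $3|x|^2+\kappa$.

Take respectively the space (B), the space (C) with $c_1=c_2=1$, or the space (D). In each case this space contains $\ker w=\mathcal Q$ and is mapped by $w$ onto $q\otimes\mathbb R^2$. So it contains $F$.

*The case $m\ge3$.* Assume that $F$ is not contained in (B).

*Step 1.* Choose $f\in F$ maximising the rank of the linear map $T_f:v\mapsto\partial_vH_f$ on $\mathbb R^m$. Work in an orthonormal basis $(e_i)$ in which $H_f=\operatorname{diag}(\lambda_i)$. The rank is the size of $J=\{i:\lambda_i'\ne0\}$, and $J$ is non-empty. We claim that $J$ contains every index.

Suppose that $j\notin J$. Let $i\in J$, $h\in F$ and $H=H_h$. Since $\lambda_i\neq\lambda_j$, (9) gives $H_{ij}=\alpha(\lambda_i-\lambda_j)$ for some real $\alpha$.

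The element $T_he_j$ lies in the span of the $T_fe_l$, $l\in J$. Otherwise the elements $T_{f+th}e_l$, $l\in J$, and $t^{-1}T_{f+th}e_j=T_he_j$ would be independent for small $t\ne0$, against maximality. So $\partial_jH$ is diagonal, with $(j,j)$ entry zero. Its $(i,i)$ entry is $\partial_iH_{ij}=\alpha\lambda_i'$. The third identity in (8) now gives
$$0=[\partial_jH,H]_{ij}=\alpha^2\,\lambda_i'\otimes(\lambda_i-\lambda_j).$$
Hence $H_{ij}=0$. As $h$, $i\in J$ and $j\notin J$ were arbitrary, $\operatorname{span}(e_i:i\in J)$ is a common invariant subspace. This contradiction proves the claim.

*Step 2.* Now (10) holds for every $h\in F$, with a matrix $a=a(h)$ that is linear in $h$. By (11), $\rho_{ij}$ is a multiple of $\lambda_i-\lambda_j$. By (12), for distinct $i,j,l$,
$$a_{ij}a_{il}\lambda_i'+a_{ji}a_{jl}\lambda_j'+a_{li}a_{lj}\lambda_l'=0.\tag{13}$$
Join $i$ and $j$ by an edge when the linear form $a_{ij}$ is not identically zero on $F$. By irreducibility, this graph is connected. Choose $h_0\in F$ at which none of these non-zero forms vanishes. By (13), $a_{ij}a_{il}\ne0$ forces $a_{jl}\ne0$. So the graph is complete, and $a_{ij}(h_0)\ne0$ for all $i\ne j$.

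Applying $\partial_i$ to (13) for $h_0$ gives $\lambda_i''=0$. After a translation, $\lambda_i=c_ix_i$ with $c_i\ne0$. Put $b_{ij}=c_ic_ja_{ij}$. Then (13) becomes
$$b_{ij}b_{jl}+b_{jl}b_{li}+b_{li}b_{ij}=0.\tag{14}$$
For $h_0$, this says that $1/b_{ij}+1/b_{jl}+1/b_{li}=0$. So $1/b_{ij}(h_0)=\varepsilon_i-\varepsilon_j$ for some distinct real numbers $\varepsilon_i$. Define $P$ and $R$ by (6). Then $H_f=H_P$ and $a(h_0)=a(R)$.

The quadratic form in three variables appearing in (14) is non-degenerate, so it vanishes on no plane. Hence the image of $F$ under $(b_{ij},b_{jl},b_{li})$ is a line. For any $h\in F$, the matrices $a(h)$ and $a(h_0)$ are thus proportional on each triple of indices. Two triples sharing a pair have the same factor, and any two triples are linked by a chain of such overlaps. So $a(h)=\tau(h)\,a(R)$ for a linear form $\tau$ with $\tau(h_0)=1$.

*Step 3.* Let $\tau(h)=1$. Then $H_{h-R}=\operatorname{diag}(\delta_i)$, where $\delta_i$ depends on $x_i$ only. For both $h$ and $R$, the quantity $\rho_{ij}$ is a multiple of $\lambda_i-\lambda_j$. Subtracting gives
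$$\delta_i-\delta_j=s_{ij}(\lambda_i-\lambda_j)$$
for some real numbers $s_{ij}=s_{ji}$. Applying $\partial_i$ gives $\delta_i'=s_{ij}c_i$, so $s_{ij}$ does not depend on $j$. By symmetry, all the $s_{ij}$ equal one number $s$. Then all the $\delta_i-s\lambda_i$ equal one constant, which means that $h-R-sP\in\mathcal Q$.

The functions $h$ with $\tau(h)=1$ span $F$. So $F$ is contained in a space of type (C). ∎

*Proof of Proposition 2.* Each entry of $[H_f,H_f](\varphi,\psi)$ is a polynomial in finitely many continuous linear forms in $f$. So (i) implies (iii) by (G2). Clearly (iii) implies (ii), which implies (i).

Assume (iii). Split $\mathbb R^d$ orthogonally into minimal subspaces $V_j$ invariant under all the symmetric matrices $H_f(\varphi)$, $f\in E$. Every $f\in E$ then satisfies (7). The tested Hessians of $f|_{V_j}$ are exactly the $V_j$-blocks of those of $f$. So Lemma 4 applies to the space of restrictions to $V_j$. Since elementary spaces contain the constants, (iv) follows.

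Assume (iv). A function lies in $\mathcal E$ if and only if it satisfies (7) and its restriction to each $V_j$ lies in $\mathcal E_j$. Thus $\mathcal E$ is a closed subspace of $C(\mathbb R^d)$, and $E\subset\mathcal E$. By Lemma 3, each member of $\mathcal E$ is additive in a basis obtained by joining orthonormal bases of the $V_j$. This gives (iii) and the last assertion. ∎

## 4. Applications in Gaussian process regression

### 4.1. Prediction under path-dependent invariances

Fixed invariances are passed on to predictors and conditional simulations [5, Section 4.1]. For path-dependent ones this is less expected, because the predictor averages paths with different mirrors or frames.

Consider design points $x^{(1)},\dots,x^{(N)}$ with invertible covariance matrix $K$, and any data vector $\mathbf Y$. Put $\mathbf k(x)=(k(x,x^{(i)}))_i$ and $\mathbf Z=(Z_{x^{(i)}})_i$. The predictor and a conditional simulation are
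$$\widehat Z=\mathbf k^tK^{-1}\mathbf Y,\qquad Z^{\mathrm c}=Z+\mathbf k^tK^{-1}(\mathbf Y-\mathbf Z).$$

**Proposition 3.**

(i) *If $G$ is compact and $L$ is as in Corollary 2, then $\widehat Z$ is invariant under a conjugate of $L$. Almost surely, $Z^{\mathrm c}$ is also invariant under some conjugate of $L$.*

(ii) *If $Z$ is orthogonally additive with positive probability, then $\widehat Z$ is orthogonally additive, and almost surely so is $Z^{\mathrm c}$.*

*Proof.* We have $\widehat Z\in E$, and $Z^{\mathrm c}\in E$ almost surely. Apply Corollary 2(ii) and Proposition 2(iii). ∎

Compactness cannot be dropped. With $k(x,y)=1+xy+x^2y^2$ on $\mathbb R$, almost every path is a parabola and has a mirror symmetry. The data $Z_{\pm1}=\pm1$ give the predictor $\widehat Z(x)=x$, which has none.

### 4.2. Illustration on priors of unknown orientation

*An unknown mirror.* Let $O(d)$ act on $\mathbb R^d$ or on the sphere $S^{d-1}$, with $d\ge2$. Suppose that every non-empty open set of hyperplanes through the origin contains a mirror of $Z$ with positive probability. The closed group $\Gamma$ then contains all reflections, so $\Gamma=O(d)$. By Corollary 2, $Z$ is a radial field plus a field whose rank is bounded in terms of $d$. On the sphere, $k$ itself has bounded rank, so all predictors lie in one finite-dimensional space however many observations are made.

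*An unknown additive frame.* Suppose that $Z$ is orthogonally additive, and that there is no fixed unit vector $u$ for which $Z$ almost surely splits into a function of $u\cdot x$ plus a function of the projection of $x$ on $u^\perp$. Then Proposition 2(iv) has no block of type (A). All predictors and conditional simulations are polynomials of degree at most four.

In both cases, a model that is nonparametric in the part carrying the orientation cannot be a single centred Gaussian field. It can be obtained, for instance, by treating the orientation as a hyperparameter and mixing over it.

## 5. Concluding remarks and perspectives

Gaussian paths can have invariances that the kernel lacks, but only through a finite-dimensional component. Proposition 1 bounds this component for every Lie group action, and Proposition 2 describes it completely for additivity in an orthonormal frame.

Unlike the results of [5] on composition operators, these statements do not extend to general second-order fields. On $\mathbb R^d$ with $d\ge2$, consider $\sqrt2\cos(\xi\cdot x+\theta)$, where $\xi$ is standard Gaussian and $\theta$ is an independent uniform phase. This field has the squared exponential kernel. Its paths are orthogonally additive, and their mirrors generate $O(d)$, although the space (1) is infinite-dimensional.

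Two questions are left open. The best bound in Proposition 1 lies between $\exp(c\sqrt n)$, by Example 3, and $\exp(Cn\log n)$; we have not determined its order. We have also not classified the Gaussian fields that are additive after a random invertible, rather than orthogonal, change of variables.
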